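# PROPER LEARNING OF SIGNED RELU NETWORKS WITH POLYNOMIAL DEPENDENCE ON WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known Gaussian learners for arbitrary signed one-hidden-layer ReLU networks pay either a growing power of the dimension or a factor exponential in the width. We show that neither is necessary. For normalized, bias-free networks of width $k$ and squared error $\varepsilon$, we give a proper learner using $\Lambda\widetilde O(d)$ examples and $\Lambda\widetilde O(d^2)$ operations, where $\Lambda=k^{\widetilde O(1/\sqrt\varepsilon)}+2^{\mathrm{poly}(1/\varepsilon)}$. At fixed accuracy, every width $d^{o(1)}$ is therefore learnable from $d^{1+o(1)}$ examples in time $d^{2+o(1)}$. The learner tolerates independent label noise. It also handles arbitrarily wide networks whose weights have rank $k$. In that generality, we prove that the exponent $1/\sqrt\varepsilon$ is optimal for statistical queries, up to a logarithm. The proof extrapolates the residual error in the input scale from low-degree moments of the label and its square.

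## 1 INTRODUCTION

Supervised dimension reduction (Li, 1991) concerns responses that depend on $k$ hidden directions of a $d$-dimensional input. Ideally, hiding the directions would multiply the sample size by $d$, and the remaining cost would be that of regression in $k$ variables.

We study this question for one-hidden-layer ReLU networks under Gaussian inputs. When the relevant subspace is known, Hermite regression reaches squared error $\varepsilon$ with $k^{O(\varepsilon^{-2/3})}$ features, a polynomial in $k$. When it is hidden, neurons of opposite signs can cancel in every low-order correlation with the label (Diakonikolas et al., 2020; Goel et al., 2020).

Existing algorithms overcome this cancellation at a high price. Moment methods use a power of $d$ that grows with $k$ or $1/\varepsilon$ (Chen et al., 2023; Diakonikolas & Kane, 2024). Nonlinear label statistics fix the power of $d$, but cost at least $2^{\Omega(k)}$ (Chen et al., 2022; Diakonikolas et al., 2025). Our starting point is the proper learner of Anonymous (2026), which runs in time $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$. Even at constant accuracy, these bounds give a fixed polynomial in $d$ only for widths that are at most logarithmic.

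Can a fixed dimension exponent be combined with polynomial dependence on width? We show that it can, with an exponent of $k$ smaller than that of Hermite regression in the known subspace.

### 1.1 Main Results

For $k\ge1$ and $m\in\mathbb N\cup\{\infty\}$, let $\mathcal F_{k,m}$ contain the finite sums

$$F(x)=\sum_i a_i\sigma(\langle u_i,x\rangle),\qquad \sigma(t)=\max(t,0),\quad \|u_i\|=1,\quad \sum_i|a_i|\le1,$$

with at most $m$ terms and $\dim\operatorname{span}\{u_i\}\le k$. The networks of width $k$ form $\mathcal F_{k,k}$. An example consists of $X\sim\mathcal N(0,I_d)$ and $Y=F(X)+\xi$. The noise $\xi$ is independent of $X$, has mean zero, and satisfies $\mathbb E\xi^4\le b^4$ for a known $b\ge1$. It may be zero.

**Theorem 1 (Polynomial dependence on width).** *There are an absolute constant $C$ and a randomized real-arithmetic algorithm with the following guarantee. For $F\in\mathcal F_{k,m}$ and $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ it returns $\widehat F\in\mathcal F_{k,m}$ with $\mathbb E(F(X)-\widehat F(X))^2\le\varepsilon$. It uses at most $\Lambda b^Cd\log(2/\delta)$ examples and $\Lambda b^Cd^2\operatorname{polylog}(2d/\delta)$ operations, where*

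$$\Lambda=k^{C\varepsilon^{-1/2}\log(2/\varepsilon)}+2^{(2/\varepsilon)^C}.$$

A statistical query of tolerance $\tau$ returns $\mathbb E\,q(X,Y)$ to within $\tau$, for a chosen function $|q|\le1$. Our learner uses the data only to estimate expectations, so it can be run with $Q$ such queries and $Q/\tau\le(\Lambda db)^{O(1)}$. The next theorem shows that its exponent of $k$ is nearly optimal, even if we allow an arbitrary factor depending on $\varepsilon$.

**Theorem 2 (Optimality of the exponent).** *For every integer $C\ge1$ there is $c>0$ such that the following holds for each fixed $\varepsilon\le c$. Suppose a statistical query algorithm learns $\mathcal F_{k,\infty}$ under noise $\mathcal N(0,b^2)$ to squared error $\varepsilon$, possibly improperly, with probability $2/3$. If $Q/\tau=O_\varepsilon\big((db)^Ck^{\omega}\big)$ for all $d,k,b\ge1$, then $\omega\ge c/\sqrt\varepsilon$.*

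The hard instances are wide and have large noise. Theorem 2 therefore matches Theorem 1 in its full generality, and does not settle the noiseless case of width $k$. For fixed $k$ and $\varepsilon\to0$, the bound of Anonymous (2026) remains better than ours.

### 1.2 Proof Overview

Split $X=w+Z$ along a current subspace $W$ and its complement. The error $H(t)=\mathbb E(F(w+tZ)-F(w))^2$ is at most $t^2$. If $H(1)$ is large, then $H$ must change with $t$, and this change should reveal a direction.

**Extrapolating from the observed scale.** Anonymous (2026) visits other scales by importance weighting, which costs $2^{\Omega(\dim W)}$ even for a factor of two. We use only derivatives at $t=1$. The first $n$ derivatives are given by $k^{O(n)}$ Hermite moments. Each pair of neurons involves just four Gaussian coordinates, and homogeneity extends its contribution to the half-plane $\operatorname{Re}t>0$ with a bound independent of $k$. Hence $\widetilde O(1/\sqrt\varepsilon)$ derivatives suffice to reach $t\approx\sqrt\varepsilon$ (Section 3).

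**Finding and compressing the subspace.** An exchange procedure collects directions without amplifying errors across rounds (Section 4). A polynomial approximation of the ReLU kernel then reduces the dimension to $\mathrm{poly}(1/\varepsilon)$, where we search for a proper network (Section 5).

**Hiding a plane.** For the lower bound, $k-2$ coordinates enter the target only through their norm. This norm fluctuates by a relative amount $k^{-1/2}$. We construct a function of two further coordinates whose label moments are insensitive to this fluctuation up to order $n$. Its coefficient norm is only $O(n)$ (Section 7).

### 1.3 Related Work

Table 1: Gaussian learners in squared error $\varepsilon$. Confidence and noise factors are omitted.

| Work | Target class | Running time |
|---|---|---|
| Hermite regression | Signed ReLU | $d^{O(\varepsilon^{-2/3})}$ |
| Chen et al. (2022) | Signed ReLU | $2^{\mathrm{poly}(k/\varepsilon)}\widetilde O(d^2)$ |
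| Diakonikolas & Kane (2024) | Signed ReLU | $(dk/\varepsilon)^{O(k)}$ |
| Diakonikolas et al. (2025) | Homogeneous Lipschitz | $2^{\mathrm{poly}(k/\varepsilon)}\mathrm{poly}(d)$ |
| Anonymous (2026) | Signed ReLU | $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$ |
| Liu & Yan (2027) | $r\ge1$ negative weights | $2^{O(r^3)}(2/\varepsilon)^{O(r^2)}\mathrm{poly}(d,k)$ |
| Theorem 1 | Signed ReLU | $(k^{\widetilde O(1/\sqrt\varepsilon)}+2^{\mathrm{poly}(1/\varepsilon)})\widetilde O(d^2)$ |

**Function learning.** Nonnegative networks can be learned in fully polynomial time (Zheng, 2026; Diakonikolas et al., 2026). Liu & Yan (2027) extend this to a fixed number of negative weights, and one of their tests uses the squared label. With balanced signs, their bound is exponential in width.

**Subspace estimation.** Iterated conditional moments are developed by Chen et al. (2022), Diakonikolas et al. (2025), and Damian et al. (2025). We take three ideas from Anonymous (2026): reading a scale derivative as the trace of a second moment, adding a cross moment to put its range in the target span, and rotating weights to obtain a proper output. The main new ingredient is a signal bound that is inverse polynomial in $k$ (Proposition 3).

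**Lower bounds.** We use the hidden-subspace method of Diakonikolas et al. (2017) and the planar symmetry of Diakonikolas et al. (2020). The latter construction defeats queries linear in the label. Hiding higher powers of the label requires the radial correction in Appendix B.

## 2 PRELIMINARIES

**Notation.** Put $V=\operatorname{span}\{u_i\}$. For a subspace $W$, write $P=I-P_W$, $w=P_WX$, $Z=PX$, and $p_i=P_Wu_i$. Monomials $p_i^\alpha$ and monic Hermite polynomials $\mathrm{He}_\alpha(w)$ refer to a fixed orthonormal basis of $W$. The letters $g,g'$ denote independent standard Gaussians. Minkowski's inequality gives $\|F\|_q\le\|g\|_q$ for $q\ge1$.

**Residual prediction error.** Let

$$v_W(F)=\mathbb E\operatorname{Var}(F(X)\mid w)=\|F\|_2^2-\|\mathbb E[F\mid w]\|_2^2 .$$

Its square root is a seminorm bounded by $\|F\|_2$. Also $v_W(F)\le\|F-F\circ P_W\|_2^2$.

**Gaussian identities.** For a unit vector $u$, in any orthonormal coordinates,

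$$\mathbb E[\sigma(\langle u,X\rangle)\mathrm{He}_\alpha(X)]=s_{|\alpha|}u^\alpha. \tag{1}$$

Here $s_1=1/2$, $s_l=0$ for odd $l\ge3$, and $|s_l|\ge1/3$ for even $l$. The ReLU kernel (Cho & Saul, 2009) is

$$\mathbb E[\sigma(xg+\sqrt y\,g')\sigma(g)]=\frac x4+\frac{\kappa(x,y)}{2\pi},\qquad \kappa(x,y)=\sqrt y+x\arctan\frac{x}{\sqrt y}. \tag{2}$$

Write $K(\rho)=\sum_l s_l^2\rho^l/l!$ for its value at $x=\rho$, $y=1-\rho^2$. Taking two independent copies of $Z$ gives

$$\|\mathbb E[F\mid w]\|_2^2=\sum_{i,j}a_ia_jK(\langle p_i,p_j\rangle). \tag{3}$$

**Polynomial approximation.** We use three classical facts (DeVore & Lorentz, 1993).

- A holomorphic function bounded by $B$ inside the Bernstein ellipse of parameter $1+s$ has degree-$q$ uniform approximation error at most $2B(1+s)^{-q}/s$ on the underlying interval.
- If $\theta\mapsto f(\cos\theta)$ has a Lipschitz derivative, the error on $[-1,1]$ is $O(q^{-2})$.
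- A degree-$q$ polynomial bounded by one on a fixed interval has absolute coefficient sum $2^{O(q)}$.

**Complexity conventions.** Arithmetic, square roots, comparisons, and Gaussian draws have unit cost. A singular value decomposition costs a polynomial in the matrix size. We apply it only to matrices whose size is bounded independently of $d$.

## 3 RESIDUAL VARIANCE AND LOW-DEGREE MOMENTS

For $j\in\{1,2\}$, define

$$M_{j,\alpha}=\mathbb E\big[Y^j\,\mathrm{He}_\alpha(w)(ZZ^\top-P)\big].$$

Since $\mathbb E[Y^j\mid X]-F(X)^j$ is constant, we may replace $Y$ by $F(X)$. These matrices have rank at most $k$, by (7) below.

**Proposition 3 (A polynomial signal).** *There are absolute constants $C_1,C_2,C_3\ge1$ with the following property. Let $0<t_0\le1/2$ and*

$$n=\lceil C_1t_0^{-1}\log(1/t_0)\rceil,\qquad \eta=(2k)^{-C_2n}. \tag{4}$$

*Suppose $\dim W\le k$ and $\|M_{j,\alpha}\|_{\rm op}\le\eta$ for $j\in\{1,2\}$ and all $|\alpha|\le2n$. Then $v_W(F)\le C_3t_0^2$.*

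Assume these hypotheses for the rest of the section. In particular, $|\operatorname{tr}M_{j,\alpha}|\le k\eta$. We choose $C_1$ first and then $C_2$.

### 3.1 The Squared Label

**Lemma 4.** *The function $A(t)=\mathbb EF(w+tZ)^2$ satisfies $|A(t_0)-A(1)|\le t_0^2$.*

*Proof. Continuation to a half-plane.* Write $A=\sum_{i,j}a_ia_jA_{ij}$, where $A_{ij}(t)=\mathbb E\,G(w,tZ)$ and

$$G(w,z)=\sigma(\langle u_i,w+z\rangle)\,\sigma(\langle u_j,w+z\rangle).$$

The function $G$ is nonnegative and homogeneous of degree two. It involves at most two orthonormal coordinates of each of $w$ and $z$, so we regard it as a function on $\mathbb R^2\times\mathbb R^2$. Then

$$A_{ij}(t)=t\,\mathbb E\,G(w/\sqrt t,\sqrt t\,Z)=\frac{t}{4\pi^2}\int_{\mathbb R^4}G(w,z)\,e^{-t\|w\|^2/2-\|z\|^2/(2t)}\,dw\,dz .$$

The last expression is holomorphic for $\operatorname{Re}t>0$. For $t=re^{\mathrm i\theta}$, take absolute values and rescale both variables by $\sqrt{\cos\theta}$. This gives

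$$|A_{ij}(t)|\le(\cos\theta)^{-3}A_{ij}(r)\le(\cos\theta)^{-3}\max(1,r^2).$$

The same final bound holds for $A$, because $\sum|a_ia_j|\le1$.

Substitute $t=(1-\zeta)/(1+\zeta)$ and write $A=\sum_lA_l\zeta^l$ for $|\zeta|<1$. We have $\cos\theta\ge1-|\zeta|$ and $r\le2/(1-|\zeta|)$. Hence $|A|\le4(1-|\zeta|)^{-5}$, and Cauchy's estimate gives $|A_l|=O(l^5)$ for $l\ge1$. The point $t_0$ corresponds to $\zeta_0\le1-t_0$. For large $C_1$,

$$\sum_{l>n}|A_l|\zeta_0^l\le t_0^2/2. \tag{5}$$

*The first $n$ coefficients.* Differentiating the density of $tZ$ and using homogeneity gives

$$tA'(t)=t^2\,\mathbb E\big[F(w/t+Z)^2(\|Z\|^2-\operatorname{tr}P)\big].$$

Put $\lambda=t^{-2}-1=4\zeta/(1-\zeta)^2$. For real $|\lambda|<1$, the density of $w/t$ relative to that of $w$ has the $L_2$ expansion $\sum_\alpha(\lambda/2)^{|\alpha|}\mathrm{He}_{2\alpha}(w)/\alpha!$. Consequently,

$$\frac{dA}{d\zeta}=-\frac{2(1-\zeta)}{(1+\zeta)^3}\sum_{l\ge0}c_l\lambda^l,\qquad c_l=\sum_{|\alpha|=l}\frac{\operatorname{tr}M_{2,2\alpha}}{2^l\alpha!},$$

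and $|c_l|\le k^{l+1}\eta$ for $l\le n$. Only terms with $l<n$ affect $A_1,\dots,A_n$. On $|\zeta|=1/2$, those terms contribute at most $24n(8k)^n\eta$ to the right side. Cauchy's estimate now gives

$$\sum_{l=1}^n|A_l|\le24n^2(16k)^n\eta\le t_0^2/2$$

for large $C_2$. Since $A_0=A(1)$, this and (5) prove the lemma. □

### 3.2 Correlation with a Projected Neuron

The remaining term of $H(t)$ correlates the label with $F(w)$. That function is unknown and is not a polynomial. We treat its neurons one at a time, and approximate the kernel as a function of the weights.

**Lemma 5.** *For a unit $e\in W$, let $D_e(t)=\mathbb E[F(w+tZ)\sigma(\langle e,w\rangle)]$. Then $|D_e(t_0)-D_e(1)|=O(t_0^2)$.*

*Proof.* Put $x_i=\langle u_i,e\rangle$ and $r_i=\|Pu_i\|^2$, so that $x_i^2+r_i\le1$. By (2),

$$D_e(t)=\sum_ia_i\Big[\frac{x_i}4+\frac1{2\pi}\kappa\big(x_i,\,1-x_i^2-(1-t^2)r_i\big)\Big].$$

For $t\in\{t_0,1\}$, add $t_0^2x_i^2$ to the second argument. It becomes

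$$y_i(t)=1-(1-t_0^2)x_i^2-(1-t^2)r_i\in[t_0^2,1].$$

Since $\partial_y\kappa=\sqrt y/(2(x^2+y))$, this changes $\kappa$ by at most $t_0^2/2$. Next write

$$\kappa(x,y)=\sqrt y\,\Big(1+\int_0^1\frac{x^2\,ds}{y+s^2x^2}\Big). \tag{6}$$

The Bernstein ellipse of parameter $1+t_0$ around $[t_0^2,2]$ lies in $\operatorname{Re}y\ge t_0^2/2$. Thus $\sqrt y$ and $1/y$ have polynomial approximations on this interval with error $t_0^4$ and degree $O(t_0^{-1}\log(1/t_0))$. Insert them in (6). For large $C_1$, we obtain a polynomial $\Pi(x^2,y)$ of degree at most $n$ in its two arguments, with absolute coefficient sum $2^{O(n)}$. It approximates $\kappa$ within $O(t_0^2)$ for $|x|\le1$ and $t_0^2\le y\le1$.

The difference $\Pi(x_i^2,y_i(1))-\Pi(x_i^2,y_i(t_0))$ is a polynomial in $x_i^2$ and $r_i$ that vanishes at $r_i=0$. Factor out $r_i$. In the quotient, substitute $r_i=1-\|p_i\|^2$ and $x_i=\langle p_i,e\rangle$. The difference becomes

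$$r_i\sum_{|\alpha|\le2n,\ |\alpha|\text{ even}}\pi_\alpha p_i^\alpha,\qquad \sum_\alpha|\pi_\alpha|\le2^{O(n)}k^n,$$

with coefficients independent of $i$. By (1), $\operatorname{tr}M_{1,\alpha}=s_{|\alpha|+2}\sum_ia_ir_ip_i^\alpha$. The sum of these differences with weights $a_i$ is therefore at most $2^{O(n)}k^{n+1}\eta\le t_0^2$ in absolute value. □

*Proof of Proposition 3.* Expanding the square gives

$$H(t)=\mathbb E(F(w+tZ)-F(w))^2=A(t)-2\sum_{p_i\ne0}a_i\|p_i\|D_{p_i/\|p_i\|}(t)+\mathbb EF(w)^2 .$$

Minkowski's inequality, applied to the neurons, gives $H(t_0)\le t_0^2$. Lemmas 4 and 5 then give $v_W(F)\le H(1)=O(t_0^2)$. □

## 4 ESTIMATING THE SUBSPACE

### 4.1 Moments with Range in the Target Span

For $\phi=\mathrm{He}_\alpha$, define

$$B_{j,\alpha}=\mathbb E\,Y^j\big[\phi(w)(ZZ^\top-P)+(\phi(w)w-\nabla\phi(w))Z^\top\big].$$

Fix a vector $a$ and put $h(X)=\phi(w)\langle Z,a\rangle$. The bracket applied to $a$ equals $h(X)X-\nabla h(X)$. Gaussian integration by parts therefore gives

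$$B_{j,\alpha}a=\mathbb E[h(X)\nabla(F^j)(X)]\in V,\qquad PB_{j,\alpha}=M_{j,\alpha}. \tag{7}$$

**Lemma 6 (One batch for all moments).** *Fix $W$ with $\dim W\le k$, and let $0<\zeta<1$. There is $R=b^2(kn)^{O(n)}$ with $\|B_{j,\alpha}\|_{\rm op}\le6R$ for $j\le2$ and $|\alpha|\le2n$. From*

$$N=(R/\zeta)^{O(1)}(d+\log(2/\delta'))$$

*examples we can estimate all these matrices to operator error $\zeta$, with probability $1-\delta'$. For each estimate $\widehat B$, the matrix $P\widehat B$ is symmetric, and a matrix-vector product costs $O((N+k)d)$.*

*Proof sketch.* Discard terms with large weights, and apply Bernstein's inequality on a net. Appendix A gives the details.

### 4.2 Adding and Removing Directions

Set $\gamma=\eta/8$ and $\zeta=\gamma/(2k+2)$. We maintain a list of vectors, initially empty, and let $W$ be its span. Each round estimates the matrices of Lemma 6 on fresh examples. For each estimate, power iteration finds a unit $a$ with $\|P\widehat Ba\|\ge\|P\widehat B\|_{\rm op}/2$. This takes $O(\log(2d/\delta'))$ products and fails with probability at most $\delta'$ (Kuczyński & Woźniakowski, 1992).

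If none of the resulting vectors $x=\widehat Ba$ has $\|Px\|\ge2\gamma$, we stop. Otherwise we append one such $x$. Then, while some listed vector is at distance less than $\gamma$ from the span of the others, we delete it.

**Lemma 7 (Termination).** *Suppose all estimates and power iterations succeed. Then $\dim W\le k$ at the start of every round, and there are at most $k\log_2(7R/\gamma)$ additions. The final subspace satisfies $v_W(F)\le C_3t_0^2$.*

*Proof.* By (7), each listed vector is within $\zeta$ of $V$. Given $k+1$ listed vectors, choose coefficients with $\max|c_i|=1$ and $\sum c_iP_Vx_i=0$. Then $\|\sum c_ix_i\|\le(k+1)\zeta<\gamma$, so a deletion occurs. This proves the dimension bound.

We use a volume potential, as for barycentric spanners (Awerbuch & Kleinberg, 2004). For a list of length $s$, consider $\gamma^{-s}$ times the volume of its parallelepiped. This quantity starts at one, at least doubles at an addition, and increases at a deletion. At the end of a round it is at most $(7R/\gamma)^k$, which bounds the number of additions.

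At termination, $\|M_{j,\alpha}\|_{\rm op}<4\gamma+\zeta\le\eta$ for every test. Proposition 3 applies. □

## 5 COMPRESSION AND PROPER OUTPUT

A parameter net in $W$ would have size exponential in $k$. We first remove the directions that contribute little to prediction.

### 5.1 A Subspace of Bounded Dimension

**Lemma 8 (Compression).** *Let $0<v<1$, and let $\Pi(\rho)=\sum_{l\le q}c_l\rho^l$ approximate $K$ within $v$ on $[-1,1]$. Suppose $c_l=0$ for odd $l\ge3$, and $\sum|c_l|\le L$ with $L\ge1$. Given $W$, we can find $S\subseteq W$ such that, with probability $1-\delta'$,*

$$\dim S\le64q^3L^2/v^2,\qquad v_S(F)\le v_W(F)+3v .$$

*This takes $\big(bL\,q!\,(1+\dim W)^q/v\big)^{O(1)}\log(2/\delta')$ examples. The operation count has the same form with an extra factor $d$.*

*Proof.* Let $1\le l\le q$ be even or equal to one. By (1), the entries of $T_l=\sum_ia_ip_i^{\otimes l}$ are the numbers $\mathbb E[Y\mathrm{He}_\alpha(w)]/s_l$. Estimate them by median-of-means, to total Frobenius error $\beta=v/(4qL)$.

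View each estimate as a matrix with $\dim W$ rows. Let $S$ be the span of all left singular vectors with singular value at least $\beta$. Each estimate has Frobenius norm at most two, so $\dim S\le4q/\beta^2$.

The corresponding flattening of $T_l$ satisfies $\|(I-P_S)T_l\|_{\rm op}\le2\beta$. Project the $l$ factors one at a time and use the symmetry of $T_l$. We obtain

$$\Big|\sum_{i,j}a_ia_j\big(\langle p_i,p_j\rangle^l-\langle P_Sp_i,P_Sp_j\rangle^l\big)\Big|=\Big|\sum_ja_j\big\langle T_l,\,p_j^{\otimes l}-(P_Sp_j)^{\otimes l}\big\rangle\Big|\le2l\beta .$$

Apply (3) to $W$ and $S$, and replace $K$ by $\Pi$. This gives $v_S(F)-v_W(F)\le2v+2qL\beta\le3v$. □

We apply the lemma twice. For the first application, note that the derivative of $K(\cos\theta)$ is $-(\pi-|\theta|)\sin\theta/(2\pi)$ on $[-\pi,\pi]$. This is a Lipschitz periodic function, so we may take $q=O(v^{-1/2})$ and $L=2^{O(q)}$. The parity condition is met by symmetrizing, since $K(\rho)-\rho/4$ is even. The dimension falls to $2^{O(v^{-1/2})}$.

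For the second application, truncate the Taylor series of $K$ at $q=\lceil1/v\rceil$. Its coefficients are nonnegative and $K(1)=K'(1)=1/2$. Thus the error is at most $v$, and $L=1$ suffices. The dimension falls to $\mathrm{poly}(1/v)$.

### 5.2 A Network in the Original Class

**Lemma 9 (Anonymous, 2026, Lemma 5).** *If $\dim S\ge\dim V$, an isometry of $V$ into $S$ turns $F$ into a network $G$ with $\|F-G\|_2^2\le2v_S(F)$.*

*Proof.* We recall the argument. Choose matrices $U,U'$ with orthonormal columns, spanning $V$ and a subspace of $S$, such that $P_SU=U'\Gamma$. Here $\Gamma$ is diagonal with entries in $[0,1]$. Write $F(x)=f(U^\top x)$ and set $G(x)=f(U'^\top x)$.

The pair $(U^\top X,U'^\top X)$ has the law of $(y_1,y_2)$, where $y_i=\Gamma^{1/2}z_0+(I-\Gamma)^{1/2}z_i$ for independent standard Gaussians $z_0,z_1,z_2$. Hence

$$\|F-G\|_2^2=2\,\mathbb E\operatorname{Var}(f(y_1)\mid z_0,z_2)\le2\,\mathbb E\operatorname{Var}(f(y_1)\mid y_2)=2v_S(F).\qquad\square$$

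## 6 THE LEARNER AND PROOF OF THEOREM 1

Set $v=\varepsilon/66$, $t_0=\sqrt{v/C_3}$, and $m'=\min(m,\lceil1/v\rceil)$. Define $n$ and $\eta$ by (4).

**Algorithm 1** Proper learner for signed ReLU networks

1. Run the search of Section 4.2 to obtain $W$.
2. Apply Lemma 8 twice, as in Section 5.1, to obtain $S$.
3. If necessary, enlarge $S$ to dimension $\min(k,d,m')$.
4. Enumerate a $\sqrt v$-net in $L_2$ of the normalized networks with at most $m'$ units and weights in $S$.
5. For each candidate $G$, estimate $\mathbb E[G(X)^2-2YG(X)]$ within $v$. Return a candidate with the least estimate.

Each stage uses fresh examples. The algorithm returns zero if a bound on dimension or rounds from Lemmas 7 and 8 is exceeded.

*Proof of Theorem 1. Accuracy.* Suppose all randomized steps succeed. Lemmas 7 and 8 give $v_S(F)\le7v$ and $\dim S\le\min(k,\mathrm{poly}(1/v))$.

There is $F'\in\mathcal F_{k,m'}$ with $\|F-F'\|_2^2\le v$. If $m'=m$, take $F'=F$. Otherwise, average $m'$ independent signed neurons drawn with probabilities $|a_i|$, giving any unused probability to zero. The expected squared error is at most $1/m'$. This is Maurey's argument (see Barron, 1993).

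Now $\sqrt{v_S(F')}\le(\sqrt7+1)\sqrt v$. Applying Lemma 9 to $F'$ gives a network with weights in $S$ at distance at most $7\sqrt v$ from $F$. Some candidate therefore has squared error at most $64v$. The quantity in Step 5 equals $\|F-G\|_2^2-\|F\|_2^2$, so the output has squared error at most $66v=\varepsilon$. Every candidate belongs to $\mathcal F_{k,m}$.

*Probability.* Condition on the past before each batch. Divide $\delta$ equally among the bounded number of estimates and power iterations, and take a union bound.

*Complexity.* There are at most $2(k+1)^{2n}$ matrices per round. By Lemmas 6 and 7, Step 1 uses $b^{O(1)}(kn)^{O(n)}d\log(2/\delta)$ examples. Its operation count has the same form with an extra factor $d\operatorname{polylog}(2d/\delta)$. The first compression obeys these bounds too. In the second, $(kn)^{O(n)}$ is replaced by $2^{\mathrm{poly}(1/v)}$.

To build the net, absorb $|a_i|$ into $u_i$ and round coordinates in $S$ toward zero, with spacing $\sqrt v/(m'\sqrt{\dim S})$. This preserves the normalization and gives $2^{\mathrm{poly}(1/v)}$ candidates. Each validation variable has variance $O(b^2)$, so median-of-means implements Step 5. Finally, $(kn)^{O(n)}\le k^{O(n)}+n^{O(n)}$ and $n=O(\varepsilon^{-1/2}\log(2/\varepsilon))$. □

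## 7 A NEARLY MATCHING LOWER BOUND

In the next statement, $z\sim\mathcal N(0,I_2)$.

**Proposition 10 (A planar function with flat moments).** *For each $J\ge1$ there is $C_J\ge1$ such that, for every $n\ge J$, some $f:\mathbb R^2\to[-2,2]$ has the following properties.*

1. *$f(z)=\int\mathbb E_g|\langle a,z\rangle+g|\,d\mu(a)$ for a signed measure with $\int(1+\|a\|)\,d|\mu|\le C_Jn$.*
2. *$\mathbb Ef(z)^2=1/2$, and $\mathbb Ef(tz)=0$ for all $t>0$.*
3. *For $j\le J$ and every polynomial $p$ of degree at most $J$ with $\mathbb Ep(z)=0$, we have $\mathbb E[f(tz)^jp(z)]=O(|t-1|^{n-J})$ as $t\to1$.*

*Proof sketch.* Start with a purely angular cosine, whose moments do not depend on scale. Cutting it off inside radius about $1/n$, and far from the origin, makes its coefficient norm $O(n)$. A small radial correction restores the required derivatives. Appendix B gives the full construction.

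*Proof of Theorem 2.* Put $J=16C$. Let $n$ be the largest multiple of $J$ with $a_0:=1/(2C_Jn)\ge4\sqrt\varepsilon$. For small $\varepsilon$, we have $n\ge2J$ and $n=\Omega_C(\varepsilon^{-1/2})$. Let $k\to\infty$, with

$$\ell=k-2,\qquad d=b=k^{n/J}.$$

Implied constants below may depend on $n$ and $J$.

*Targets.* Split $X=(w,x')\in\mathbb R^\ell\times\mathbb R^{d-\ell}$, and put $\rho=\|w\|/\sqrt\ell$. Let $U$ be a uniformly random orthonormal two-frame in $\mathbb R^{d-\ell}$, and put $z=U^\top x'$. With $h\sim\mathcal N(0,I_\ell)$, define

$$F_U=a_0\rho f(z/\rho)=a_0\int\mathbb E_h\big|\langle a,z\rangle+\langle h,w\rangle/\sqrt\ell\big|\,d\mu(a).$$

An absolute value is a sum of two ReLUs. Thus $F_U$ is a mixture of neurons in a $k$-dimensional space, with total coefficient at most one. Maurey's argument gives a target $F'_U\in\mathcal F_{k,\infty}$ with $\|F'_U-F_U\|_2\le k^{-n}$.

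*One query.* For a query $q$, the function $y\mapsto\mathbb E_gq(x,y+bg)$ has $j$th derivative at most $\sqrt{j!}\,b^{-j}$ in absolute value. By Taylor's theorem, the expectation of $q$ under $F'_U$ is

$$\sum_{j<J}\langle q_j,F_U^j\rangle+O(b^{-J}+k^{-n}),$$

for functions $|q_j|\le1$ independent of $U$. Split $F_U^j$ into three parts by Hermite degree in $z$.

- The part of degree zero is independent of $U$.
- For degrees $1$ through $J$, Property 3 and boundedness give $|\mathbb E_z[f(z/\rho)^jp(z)]|=O(|\rho^2-1|^{n-J})$ for all $\rho>0$. By chi-square moment bounds, this part has $L_2$ norm $O(\ell^{-(n-J)/2})$.
- Call the remaining part $G_U$. For an independent frame $U'$, its Hermite expansion gives $|\langle G_U,G_{U'}\rangle|\le\|U^\top U'\|_{\rm op}^J\|G_U\|_2^2$. Also $\mathbb E\|U^\top U'\|_{\rm op}^{2J}=O(d^{-J})$. Bounding the operator norm of $\mathbb E_U[G_U\otimes G_U]$ by its Hilbert–Schmidt norm gives
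$$\mathbb E_U\langle q_j,G_U\rangle^2\le\big(\mathbb E\langle G_U,G_{U'}\rangle^2\big)^{1/2}=O(d^{-J/2}).$$

Hence there is a number $q_*$, independent of $U$, whose mean distance from the true query value is $O(k^{-n/4})$, uniformly in $q$.

*Adaptive queries.* Answer each query by $q_*$. The queries and the output are then independent of $U$. By Markov's inequality and a union bound, all answers are valid except with probability $O(Qk^{-n/4}/\tau)$.

We have $\|F_U\|_2^2\to a_0^2/2\ge8\varepsilon$. For large $k$, a successful output is therefore within $\|F_U\|_2/2$ of $F_U$. If one output succeeds for both $U$ and $U'$, then $\langle F_U,F_{U'}\rangle\ge\|F_U\|_2^2/2$. Since $\mathbb E[F_U\mid w]=0$, this forces $\|U^\top U'\|_{\rm op}\ge1/2$, an event of probability $o(1)$. An output independent of $U$ thus succeeds with probability $o(1)$.

It follows that $Q/\tau=\Omega(k^{n/4})$. Since $(db)^C=k^{n/8}$, we conclude that $\omega\ge n/8$. □

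## 8 CONCLUSION

At fixed accuracy, signed bias-free ReLU networks admit proper learning with fixed dimension exponents and polynomial dependence on width. When size is measured by rank and noise is allowed, the optimal statistical query exponent is $\widetilde\Theta(1/\sqrt\varepsilon)$.

Our lower bound uses networks much wider than their rank. It remains open whether width $k$ permits time $\mathrm{poly}(d,k)$ times a function of $\varepsilon$ alone. We also do not know whether the logarithm in Theorem 1 is needed.

## A SHARED SAMPLES AND TRUNCATION

*Proof of Lemma 6.* Put $\Xi=|Y|^j(|\phi(w)|+\|\phi(w)w-\nabla\phi(w)\|)$. Conditioning on $X$ and using Gaussian hypercontractivity gives $\|\Xi\|_2\le R$ for some $R=b^2(kn)^{O(n)}$ with $R\ge1$.

For unit $e,e'$, the corresponding bilinear form of the random matrix defining $B_{j,\alpha}$ is bounded in absolute value by $\Xi\Delta$, where

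$$\Delta=(1+|\langle e,Z\rangle|)(1+|\langle e',Z\rangle|).$$

This variable has $\|\Delta\|_2\le6$ and bounded subexponential norm. In particular, $\|B_{j,\alpha}\|_{\rm op}\le6R$.

Form the sample mean, replacing a term by zero when $\Xi>R_1$. Hölder's inequality bounds the bias by

$$R_1^{-1/2}\,\mathbb E[\Xi^{3/2}\Delta]=O(R^{3/2}R_1^{-1/2}).$$

This is at most $\zeta/2$ for a suitable $R_1=O(R^3/\zeta^2)$. Each truncated bilinear form has subexponential norm $O(R_1)$. Apply Bernstein's inequality, with a union bound over two $1/4$-nets of size $9^d$ and over all tests. The sampling error is at most $\zeta/2$ with

$$N=O\big(R_1^2\zeta^{-2}(d+n\log(2k)+\log(2/\delta'))\big).$$

The term $n\log(2k)$ is absorbed by enlarging $R$. The projector $P$ annihilates the cross term, so $P\widehat B$ is symmetric. Products are evaluated from the stored examples without forming a dense matrix. □

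## B CONSTRUCTING THE PLANAR FUNCTION

Write $x=\|z\|^2/2$, and let $\theta$ be the polar angle of $z$. Fix a small $s\in(0,1)$, to be chosen in terms of $J$, and put

$$L=(n/s)^2,\qquad \lambda_0=sn^{-6}.$$

Implied constants in norm estimates depend only on $J$.

For a Laplace transform $\psi(x)=\int_{[0,\infty)}e^{-\lambda x}d\nu(\lambda)$ of a real signed measure, define

$$|\psi|_*=\int(1+\lambda/L)\,d|\nu|,\qquad \|\psi\|_{\mathcal A}=\sum_{j=0}^3\frac{|(x\partial_x)^j\psi|_*}{j!}.$$

The weight $1+\lambda/L$ is submultiplicative. By the product rule, the functions of finite norm form a commutative unital Banach algebra $\mathcal A$. Also $\sup|\psi|\le\|\psi\|_{\mathcal A}$.

### B.1 Representation by Neurons

We call $\int(1+\|a\|)\,d|\mu|$ the *cost* of a representation as in Property 1.

**Lemma 11.** *Let $1\le q\le2J^2$ be an integer. Suppose $\psi\in\mathcal A$, $\psi(0)=0$, and the measure of $\psi$ is supported in $[\lambda_0,\infty)$. Then $\psi(x)\cos(2q\theta)$ has a representation of cost $O\big((\sqrt L+\log(1/\lambda_0))\|\psi\|_{\mathcal A}\big)$.*

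*Proof. One building block.* Put

$$\beta(x)=x^q\int_0^1e^{-yx}y^{q-3/2}(1-y)^{q+1}dy,\qquad e_\varphi=(\cos\varphi,\sin\varphi).$$

We claim that, for some $c_q\ne0$,

$$\int_0^1\!\!\int_0^{2\pi}\mathbb E_g\big|\sqrt y\langle e_\varphi,z\rangle+g\big|\cos(2q\varphi)\frac{y^q}{\sqrt{1-y}}\,d\varphi\,dy=c_q\beta(x)\cos(2q\theta). \tag{8}$$

To check this, use

$$\mathbb E|t+g|=\sqrt{\frac2\pi}\sum_{l\ge0}\frac{(-1)^{l-1}(t^2/2)^l}{l!(2l-1)},\qquad \int_0^{2\pi}\cos^{2l}\varphi\,\cos(2q\varphi)\frac{d\varphi}{2\pi}=4^{-l}\binom{2l}{l-q}.$$

On each side of (8), the coefficient of $x^l\cos(2q\theta)$ vanishes for $l<q$. For $l\ge q$, the beta integral shows that it is a fixed nonzero multiple of

$$\frac{(-1)^l\,\Gamma(l-1/2)}{(l-q)!\,\Gamma(l+q+3/2)}.$$

This proves (8). By rescaling, $\beta(tx)\cos(2q\theta)$ has cost $O(1+\sqrt t)$.

*Superposition.* Normalize $\|\psi\|_{\mathcal A}=1$, and put $N(\lambda)=\nu([0,\lambda])$. For $j\le3$, the measure of $(x\partial_x)^j\psi$ has total mass zero and distribution function $(-\lambda\partial_\lambda)^jN$. Bounding its tail gives, almost everywhere,

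$$|\lambda^jN^{(j)}(\lambda)|=O(\varrho(\lambda)),\qquad \varrho(\lambda)=\min\{1,(L/\lambda)^{3/4}\}.$$

Integrate $N$ from zero $q-1$ times, and write the result as $\lambda^{q-3/2}u(\lambda)$. Then $u$ vanishes below $\lambda_0$, and

$$\psi(x)=x^q\int_0^\infty e^{-\lambda x}\lambda^{q-3/2}u(\lambda)\,d\lambda,\qquad |u^{(j)}(\lambda)|=O(\lambda^{1/2-j}\varrho(\lambda))\quad(j\le q+2).$$

These bounds justify Taylor's formula from infinity:

$$u(\lambda)=\frac{(-1)^q}{(q+1)!}\int_\lambda^\infty(t-\lambda)^{q+1}u^{(q+2)}(t)\,dt .$$

Substitution and Fubini's theorem give

$$\psi(x)=\frac{(-1)^q}{(q+1)!}\int_{\lambda_0}^\infty\beta(tx)\,t^{q+1/2}u^{(q+2)}(t)\,dt .$$

The cost is $O\big(\int_{\lambda_0}^\infty(1+\sqrt t)\varrho(t)\,dt/t\big)=O(\sqrt L+\log(1/\lambda_0))$. □

### B.2 Restoring Derivatives in Scale

Write $\psi\sim\psi'$ if $\mathbb E\psi(tx)-\mathbb E\psi'(tx)$ vanishes to order at least $n$ at $t=1$. Under the Gaussian law, $x$ is a standard exponential variable. With $y=1/(1+\lambda)$,

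$$\mathbb Ee^{-\lambda tx}=\sum_{l\ge0}y(1-y)^l(1-t)^l .$$

Thus $\psi\sim\psi'$ whenever their measures give equal integrals to all polynomials $p(y)$ of degree at most $n$ with $p(0)=0$.

**Lemma 12.** *There is a bounded family $r_\lambda\in\mathcal A$, $\lambda\ge0$, such that $r_\lambda\sim e^{-\lambda x}$ and*

$$\|r_\lambda\|_{\mathcal A}=O(s)\quad(\lambda\ge L),\qquad \|r_\lambda-r_{\lambda'}\|_{\mathcal A}=O(n^6|\lambda-\lambda'|).$$

*Proof.* Fix a smooth even function $\Theta:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

$$\Phi(\varphi)=\frac1\pi\sum_{l\in\mathbb Z}\Theta(l/n)e^{2\mathrm il\varphi}.$$

Then $\Phi(0)\ge2n/\pi$. For $j\le4$, Poisson summation gives

$$|\Phi^{(j)}(\varphi)|=O\big(n^{j+1}(1+n\operatorname{dist}(\varphi,\pi\mathbb Z))^{-5}\big).$$

Write $\lambda=\cot^2\alpha$ with $0<\alpha\le\pi/2$, so that $y=\sin^2\alpha$. Set

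$$h(\varphi)=\Phi(\varphi-\alpha)+\Phi(\varphi+\alpha)-\frac{2\Phi(\alpha)}{\Phi(0)}\Phi(\varphi),\qquad r_\lambda(x)=\int_0^{\pi/2}e^{-x\cot^2\varphi}h(\varphi)\,d\varphi .$$

Convolution with $\Phi$ over one period reproduces $p(\sin^2\varphi)$ when $\deg p\le n$. If also $p(0)=0$, then

$$\int_0^{\pi/2}p(\sin^2\varphi)h(\varphi)\,d\varphi=p(\sin^2\alpha).$$

Hence $r_\lambda\sim e^{-\lambda x}$.

Integration by parts shows that applying $x\partial_x$ replaces $h$ by $(h\sin2\varphi)'/4$. Since $L\ge n^2$,

$$\|r_\lambda\|_{\mathcal A}=O\Big(\int_0^{\pi/2}\big(1+(n\varphi)^{-2}\big)\sum_{j=0}^3\varphi^j|h^{(j)}(\varphi)|\,d\varphi\Big). \tag{9}$$

Note that $h(0)=h'(0)=0$. If $\lambda\ge L$, then $\alpha\le s/n$. Since $h$ vanishes identically at $\alpha=0$, the mean value theorem gives

$$|h^{(j)}(\varphi)|=O\big(sn^{j+1}(1+n\varphi)^{-5}\big),\qquad j\le3 .$$

The sum in (9) is then $O(sn\min\{(n\varphi)^2,(n\varphi)^{-2}\})$, which proves the first bound.

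For arbitrary $\alpha$, the sum is $O(n^4\varphi^2)$, so $\|r_\lambda\|_{\mathcal A}=O(n^4)$. Moreover, $r_\lambda$ is an $\mathcal A$-valued polynomial of degree at most $2n$ in $y\in[0,1]$. Apply the Markov brothers' inequality to each norm-one linear functional. The derivative in $y$ has norm $O(n^6)$, and $|dy/d\lambda|\le1$. □

### B.3 Proof of Proposition 10

*Radial correction.* Let $\chi_0$ be the Laplace transform of a fixed smooth probability density supported in $[1,2]$. Put

$$\chi(x)=\chi_0(\lambda_0x)-\chi_0(Lx).$$

Then $0\le\chi\le1$, $\chi(0)=0$, and $\|\chi\|_{\mathcal A}=O(1)$. For $\psi$ with measure $\nu$, define $\mathcal R\psi=\int r_\lambda\,d\nu(\lambda)$. Thus $\mathcal R\psi\sim\psi$.

Fix $1\le i\le J$. The function $1-\chi^{2i}$ is the sum of $1-\chi_0(\lambda_0x)^{2i}$ and a transform whose measure has bounded variation and support in $[L,\infty)$. Multiplication by $\chi_0(\lambda_0x)^{2i}$ averages translations of $\nu$ by at most $4i\lambda_0$. The two bounds of Lemma 12 therefore give

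$$\|\mathcal R[(1-\chi^{2i})\psi]\|_{\mathcal A}=O(n^6\lambda_0+s)\|\psi\|_{\mathcal A}=O(s)\|\psi\|_{\mathcal A}.$$

For small $s$, a Neumann series solves $\phi_i=\mathcal R[(1-\chi^{2i})(1+\phi_i)]$. Its solution satisfies

$$\|\phi_i\|_{\mathcal A}=O(s),\qquad \chi^{2i}(1+\phi_i)\sim1. \tag{10}$$

*Angular moments.* Define a polynomial map on $\mathbb R^J$ by

$$\mathcal M_i(y)=\int_0^{2\pi}\Big(\sum_{l=1}^Jy_l\cos((2l-1)\theta)\Big)^{2i}\frac{d\theta}{2\pi},\qquad 1\le i\le J.$$

Its Jacobian at $e_1$ is triangular with nonzero diagonal, because $\cos^{2i-1}\theta$ has top frequency $2i-1$. Its local inverse is thus given by an absolutely convergent power series depending only on $J$. For small $s$, we can evaluate this series in $\mathcal A$. We obtain $\psi_1,\dots,\psi_J\in\mathcal A$ with

$$\|\psi_l-\mathbf 1\{l=1\}\|_{\mathcal A}=O(s),\qquad \mathcal M_i(\psi_1,\dots,\psi_J)=\mathcal M_i(e_1)(1+\phi_i).$$

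Now set

$$f(z)=\chi(x)\sum_{l=1}^J\psi_l(x)\cos\big(2J(2l-1)\theta\big),$$

and fix $s$ small enough that also $|f|\le2$.

*Verification.* Lemma 11 applies to each $\chi\psi_l$. Since $\sqrt L+\log(1/\lambda_0)=O(n)$, it gives Property 1.

Odd powers of $f$ have angular mean zero. For $i\le J$, the angular mean of $f^{2i}$ is $\mathcal M_i(e_1)\chi^{2i}(1+\phi_i)$. By (10), each $\mathbb Ef(tz)^j$ with $j\le2J$ differs from a constant by a function vanishing to order $n$ at $t=1$. Since $\mathcal M_1(e_1)=1/2$, Property 2 follows.

Every angular frequency of $f^j$ is a multiple of $2J$. In Property 3, we may therefore replace $p$ by its angular mean, a polynomial in $\|z\|^2$. Differentiating the Gaussian density gives

$$\mathbb E[f(tz)^j\|z\|^{2l}]=\prod_{i=1}^l(t\partial_t+2i)\;\mathbb Ef(tz)^j .$$

Hence $\mathbb E[f(tz)^jp(z)]$ is obtained from $\mathbb Ef(tz)^j$ by a differential operator of order at most $J$. This operator annihilates constants because $\mathbb Ep(z)=0$. Property 3 follows. □
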